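\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sob}[1]{\|#1\|_{(\beta)}}
\newenvironment{claim}[1]{\par\medskip\noindent\textbf{#1}\quad\slshape}{\par\medskip}
\newenvironment{pf}[1]{\par\medskip\noindent\textbf{#1}\quad}{\hfill$\square$\par\medskip}

\begin{document}

\title{EXACT MINIMAX RISK FOR DENSITY ESTIMATORS IN SOBOLEV CLASSES OF GROWING DIMENSION}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The $L_2$-minimax risk in Sobolev balls of densities on $\R^d$ is studied for $d\to\infty$ and arbitrary sample size $n$. Pinsker's constant is shown to remain exact if and only if $d=o(\log n)$. For every smoothness $\beta>0$, the risk of the least favorable ball of a given radius is found with its exact constant, uniformly in $n$. It equals Pinsker's bound times an explicit function of $n^{1/d}$, which rises from $(2/e)^{2\beta}$ to $1$. When $d$ is proportional to $\log n$, this value is attained adaptively by a nonlinear estimator, and every kernel estimator needs exponentially more observations for the same accuracy.
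\end{abstract}

\section{Introduction}

The mean integrated square error in Sobolev classes is one of the few nonparametric risks whose asymptotics is known with the exact constant. For $\beta>0$ and $g\in L_2(\R^d)$ let
\[
\sob g^2=(2\pi)^{-d}\int|\omega|^{2\beta}\,|\widehat g(\omega)|^2\,d\omega ,
\]
and write $\|\cdot\|$ for the $L_2$-norm. Let $f_0$ be either $0$ or a known square integrable density. The Sobolev ball with center $f_0$, and its minimax risk for $n$ i.i.d.\ observations, are
\begin{align*}
\mathcal S_\beta(L,f_0)&=\bigl\{\text{densities } f\in L_2(\R^d)\ \big|\ \sob{f-f_0}^2\le L\bigr\},\\
R_n(f_0)&=\inf_{\widetilde f_n}\ \sup_{f\in\mathcal S_\beta(L,f_0)}E_f\|\widetilde f_n-f\|^2 .
\end{align*}
The center $0$ gives the usual class $\mathcal S_\beta(L)$. For all $n$, $d$ and $f_0$, a kernel estimator shows that $R_n(f_0)$ does not exceed Pinsker's bound
\begin{equation}\label{P}
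P_n=\frac{d+2\beta}{d}\,L^{\frac d{d+2\beta}}
\left(\frac{d\beta\,v_d}{(2\pi)^d(d+\beta)(d+2\beta)\,n}\right)^{\frac{2\beta}{d+2\beta}},
\end{equation}
where $v_d$ is the volume of the unit ball.

In fixed dimension the bound is asymptotically exact. This goes back to Pinsker \cite{pin} and Efroimovich and Pinsker \cite{ep}. For densities on the line it was developed by Golubev \cite{gol} and Schipper \cite{sch}, by Dalelane \cite{dal} for non-integer $\beta>1/2$, and by Efromovich \cite{efr} for all $\beta>0$. For $\R^d$ see Rigollet and Tsybakov \cite[Section 6]{rt}. The bound is also attained by data-driven kernels \cite{dal2,rt}. These results are the main theoretical reason for believing that a well chosen kernel cannot be improved upon.

They leave open how large $n$ must be in relation to $d$. The question matters most in high dimension: once $d$ is comparable with $\log n$, the rate $n^{-2\beta/(d+2\beta)}$ is itself of constant order, and only the constant distinguishes a good estimator from a useless one. The present article shows that Pinsker's constant is then wrong, and finds its replacement. For $s\ge1$ put
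\begin{equation}\label{G}
G(s)=\frac{s+1}2\log\frac{s+1}2-\frac{s-1}2\log\frac{s-1}2
=\log\frac{es}2-\sum_{j\ge1}\frac{s^{-2j}}{2j(2j+1)} .
\end{equation}
Both $G(s)$ and $G(s)-\log s$ vanish at $s=1$ and are strictly increasing. Define $w(\nu)$ and $\vartheta(\nu)$ for $\nu\ge1$ by
\[
G\bigl(w(\nu)\bigr)=\log\nu,\qquad\qquad \vartheta(\nu)=\frac{2\nu}{e\,w(\nu)} .
\]
Then $\vartheta$ increases strictly from $\vartheta(1)=2/e$ to $\vartheta(\infty)=1$. We prove that, as $d\to\infty$,
\begin{equation}\label{main}
\sup_{f_0}R_n(f_0)=\vartheta\bigl(n^{1/d}\bigr)^{2\beta}\,P_n\,\bigl(1+o(1)\bigr)
\qquad\text{uniformly in } n\ge1,\ L>0 .
\end{equation}
As long as $\log n=O(d)$, a normal density is a least favorable center.

For the usual class $\mathcal S_\beta(L)$ we show that $R_n(0)\sim P_n$ if and only if $d=o(\log n)$, and that $R_n(0)\sim(2/e)^{2\beta}P_n$ if $\log n=o(d)$. For $n^{1/d}\to\nu\in(1,\infty)$ we do not identify the limit for this particular center. We show that it obeys (\ref{main}) up to a relative error that vanishes as $\nu\to1$, as $\nu\to\infty$, and exponentially fast as $\beta\to\infty$. The best risk of a kernel estimator on $\mathcal S_\beta(L)$ is found exactly. No kernel estimator beats the estimator $0$ before $n$ reaches $(e/2)^d$, whereas a nonlinear estimator does so from $n=(1+\varepsilon)^d$ on.

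The reason for the discrepancy is geometric. Measure frequency in units of the ground frequency of a ball of volume one. A kernel estimator that resolves frequencies up to $s$ pays for the phase space volume, which is about $(es/2)^d$. But a set of volume one carries at most about $e^{dG(s)}$ independent functions of frequency up to $s$, and this is exponentially fewer. The main difficulty is to profit from this when the set on which the density lives is unknown and may have any shape. We locate it by following the heat flow backwards in finitely many steps, none of which costs more than $e^{dG(s)}$ on the exponential scale.

The closest earlier work on growing dimension is that of McDonald \cite{mcd}. He studies rates, without exact constants, in Nikolskii classes for $n$ beyond a threshold depending on $d$, and concludes that kernel estimators are rate optimal there. Lu, Zhang, Ding and Lin \cite{lu} obtain a Pinsker bound for kernel regression on the sphere with $n$ polynomial in $d$, and Allard \cite{all} quantifies the error in Pinsker's theorem for Gaussian ellipsoids. In both cases linear estimators are asymptotically minimax. For $\beta=1$ and $\log n=o(d)$, our constant is the high-dimensional form of the sharp constant in Nash's inequality \cite{nash}, found by Carlen and Loss \cite{cl}.

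Several ingredients are classical. The function $G$ is the growth exponent of spaces of spherical harmonics, familiar from Kabatiansky and Levenshtein \cite{kl}. Our eigenvalue count rests on Luttinger's inequality \cite{lut,bll}. Lemma 4 adapts the arguments behind the inequalities of Stam \cite{stam} and Costa \cite{cos}. Describing a density through a small subsample, as in the first step of Lemma 5, is the idea of sample compression \cite{ash}. The lower bounds follow the Bayesian scheme of \cite{sch,dal}, with different least favorable families and with Talagrand's transport inequality \cite{tal} in place of the van Trees inequality.

\section{Minimax bounds}

Throughout, $\beta>0$ is fixed and $d\to\infty$, possibly along a subsequence. Unless stated otherwise, $n=n_d$ satisfies
\[
n^{1/d}\longrightarrow\nu\in[1,\infty],\qquad\text{and}\qquad w=w(\nu).
\]
Put $\kappa=\pi ed/2$ and $H=-\Delta$. Let $\Pi_a$ be the orthogonal projection of $L_2$ onto the functions with spectrum in $\{|\omega|^2\le a\kappa\}$. By Stirling's formula,
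\begin{equation}\label{vol}
v_d^{-2/d}\sim\frac d{2\pi e},\qquad\qquad
(2\pi)^{-d}v_d\,(a\kappa)^{d/2}=\Bigl(\frac{e\sqrt a}2+o(1)\Bigr)^d .
\end{equation}
The dilation $f\mapsto t^df(t\,\cdot)$ multiplies $\|f\|^2$ by $t^d$ and $\sob f^2$ by $t^{d+2\beta}$. Hence the normalized risk
\[
\rho_n(f_0)=\kappa^\beta L^{-\frac d{d+2\beta}}R_n(f_0)
\]
does not change when $L$ is altered and $f_0$ is dilated accordingly. We may therefore choose $L$ as we please, even depending on $d$. In this normalization, uniformly in $n$,
\begin{equation}\label{Pn}
\kappa^\beta L^{-\frac d{d+2\beta}}P_n=(e/2)^{2\beta}\,n^{-\frac{2\beta}{d+2\beta}}\bigl(1+o(1)\bigr).
\end{equation}

The upper bound comes from a statement that involves no smoothness assumption. It says that $n$ observations resolve a density up to the frequency $w\sqrt\kappa$.

\begin{claim}{Theorem 1}
Let $\nu<\infty$ and $0<a<w^2$. There are $\delta_d\to0$ and an estimator $\widetilde f_n$, depending only on $a$, $f_0$ and the sample, such that
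\[
E_f\|\widetilde f_n-f\|^2\le\|(1-\Pi_a)(f-f_0)\|^2+\delta_d\,\sigma^2
\]
for every center $f_0$, every $\sigma\in[2^{-\sqrt d},2^{\sqrt d}]$ and every density $f$ with $\|f-f_0\|\le\sigma$. For $\nu=1$ one may take $\widetilde f_n=f_0$.
\end{claim}

This is the central step of the paper, and its proof occupies most of Section 3. We shall see below that $w^2$ cannot be replaced by a larger number, even for $f_0=0$.

\begin{claim}{Theorem 2}
We always have $R_n(f_0)\le P_n$. If $\nu<\infty$, then
\[
\limsup_{d\to\infty}\ \sup_{f_0}\rho_n(f_0)\le w^{-2\beta},
\]
and a single estimator attains this bound for all fixed $\beta>0$ and $L>0$.
\end{claim}

\begin{pf}{Proof}
Let $\widehat K(\omega)=(1-|\omega/W|^\beta)_+$. The risk of $f_0-K*f_0+n^{-1}\sum_iK(\cdot-X_i)$ is at most
\[
LW^{-2\beta}+\frac{\|K\|^2}n=LW^{-2\beta}+\frac{2\beta^2v_dW^d}{(2\pi)^d(d+\beta)(d+2\beta)\,n}.
\]
The minimum over $W$ is $P_n$.

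Now fix $L$ and let $g=f-f_0$ with $f\in\mathcal S_\beta(L,f_0)$. As in \cite{nash}, split the spectrum at $|\omega|^2=\kappa/4$ and use $|\widehat g|\le2$. By (\ref{vol}),
\[
\|g\|^2\le4\bigl(e/4+o(1)\bigr)^d+L(4/\kappa)^\beta\le2L(4/\kappa)^\beta=:\sigma^2
\]
for large $d$. Theorem 1 bounds the risk by $L(a\kappa)^{-\beta}+o(\kappa^{-\beta})$. Finally let $a=a_d$ increase to $w^2$ so slowly that the corresponding $\delta_d$ still tends to $0$. This choice involves neither $\beta$ nor $L$.
\end{pf}

The lower bounds are obtained in three steps.

1) We construct perturbations that live on a thin spherical shell and compute their Sobolev norms (Lemma 1). They take the place of the trigonometric perturbations of a long plateau used in fixed dimension.

2) We put a Gaussian prior on their coefficients, and show that the sample is of no use when there are many more coefficients than observations (Lemma 2).

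3) We turn the perturbations into densities. Around a normal center they can simply be added. Around $0$ they are first passed through a nonnegative polynomial.

\medskip
Let $r=v_d^{-1/d}$ be the radius of the ball of volume one. Fix a nonnegative $\zeta\in C_c^\infty(0,1)$ with $\int\zeta^2=1$, and put
\[
u(x)=\bigl(dv_d|x|^{d-1}\bigr)^{-1/2}\,\zeta(r-|x|).
\]
Then $\|u\|=1$, $\int u\le1$ and $\max u=e^{O(\sqrt d)}$. A function $Y$ on the unit sphere is identified with $Y(x/|x|)$. The sphere carries its uniform probability measure, so that $\|uY\|$ is the $L_2$-norm of $Y$.

\begin{claim}{Lemma 1}
We have $\|(H-\kappa)u\|=o(\kappa)$. Uniformly over $k\ge0$ and polynomials $Y$ of degree at most $k$ on the sphere,
\[
\sob{uY}\le\bigl(1+o(1)\bigr)\,\kappa^{\beta/2}\,(1+2k/d)^\beta\,\|uY\| .
\]
If $Y,Y'$ are spherical harmonics of different degrees, then $uY$ and $uY'$ are orthogonal for $\sob\cdot$.
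\end{claim}

Fix $s\ge1$ and let $k=\lfloor(s-1)d/2\rfloor$. Let $Y_1,\dots,Y_N$ be a real orthonormal basis of the spherical harmonics of degree $k$. Since $N=\binom{k+d-1}{d-1}-\binom{k+d-3}{d-1}$, we have
\begin{equation}\label{N}
N^{1/d}\longrightarrow e^{G(s)} .
\end{equation}
Let $\xi=(\xi_{ji})$ be a standard normal vector in $\R^{MN}$. For a fixed polynomial $\Phi$, and points $z_1,\dots,z_M$ at mutual distances larger than $2r$, set
\[
Z_j=N^{-1/2}\sum_{i=1}^N\xi_{ji}Y_i,\qquad\qquad
F_\xi=M^{-1/2}\sum_{j=1}^M\bigl(u\,\Phi(Z_j)\bigr)(\cdot-z_j).
\]
As $\sum_iY_i^2\equiv N$, every value of $Z_j$ is standard normal. Moments such as $E\Phi$ and $\Var\Phi$ refer to a standard normal argument.

\begin{claim}{Lemma 2}
Let $X$ be an observation whose mutual information with $\xi$ is $o(MN)$, and let $\mathcal E$ be an event with $P(\mathcal E)\to1$. Then
\[
\inf_{\widetilde F}E\,\|\widetilde F(X)-F_\xi\|^2I_{\mathcal E}\ \ge\ \Var\Phi-o(1).
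\]
\end{claim}

Both lemmas are proved in Section 3. We shall apply Lemma 2 as follows. For $\xi\in\mathcal E$ the sample is drawn from a density $f_\xi$ in the class, and otherwise from a fixed density $h_*$. The mutual information is then at most $n\,E[\mathrm{KL}(f_\xi,h_*)I_{\mathcal E}]$, where the Kullback--Leibler divergence satisfies $\mathrm{KL}(f,h_*)\le\int f^2/h_*-1$.

\begin{claim}{Theorem 3}
(i) Let $\nu<\infty$, and let $f_0$ be the centered normal density with covariance $(2\pi e)^{-1}L^{-2/(d+2\beta)}$ times the identity. Then $\liminf\rho_n(f_0)\ge w^{-2\beta}$.

(ii) Let $\nu<\infty$. With an absolute constant $C$,
\[
\liminf_{d\to\infty}\rho_n(0)\ \ge\ \max\left\{\frac1{\nu^{2\beta}},\ \frac1{w^{2\beta}+C(1+\beta)\log\bigl((2+\beta)w\bigr)}\right\}.
\]

(iii) If $\nu=\infty$, then $R_n(0)/P_n\to1$.
\end{claim}

\begin{pf}{Proof}
(i) Take $L=1$, so that $f_0(x)=\exp(d/2-\pi e|x|^2)$. Fix $s>w$ and $Q>s^{2\beta}$. Fix $b<1$ so close to $1$ that $1-b^2>-\log b$. With $M=1$, $z_1=0$ and $\Phi(t)=t$, put
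\[
g_\xi(x)=c\,b^{-d/2}F_\xi(x/b),\qquad c^2=\frac{b^{2\beta}}{Q\kappa^\beta},\qquad f_\xi=f_0+g_\xi .
\]
We have $\int g_\xi=0$ because $k\ge1$. By Lemma 1, $\sob{g_\xi}^2\le(1+o(1))s^{2\beta}|\xi|^2/(QN)$, which is below $1$ with probability tending to one.

On each great circle $Z_1$ is a trigonometric polynomial of degree at most $k$. By Bernstein's inequality, $\max|Z_1|$ is at most twice its maximum over a $1/(2k)$-net of the sphere. Such a net needs only $e^{O(d\log d)}$ points, so $P(\max|Z_1|\le d)\to1$. On this event $|g_\xi|\le b^{-d/2}e^{O(\sqrt d)}$, whereas $f_0\ge\exp((1-b^2-o(1))d/2)$ on the support of $g_\xi$.

Hence the event $\mathcal E$ that $|g_\xi|\le f_0$ and $f_\xi\in\mathcal S_\beta(1,f_0)$ has probability tending to one. With $h_*=f_0$ the mutual information is at most $n$, and $n=o(N)$ by (\ref{N}). Lemma 2 gives $R_n(f_0)\ge c^2(1-o(1))$, that is, $\liminf\rho_n(f_0)\ge b^{2\beta}/Q$. Let $b\uparrow1$, $Q\downarrow s^{2\beta}$ and $s\downarrow w$.

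\smallskip
(ii) and (iii). Let $s\le w$ be finite, let $\Phi\ge0$ be a nonconstant polynomial, and put
\[
Q_0=\limsup_{d\to\infty}\kappa^{-\beta}E\sob{u\Phi(Z_1)}^2 .
\]
We first show that
\begin{equation}\label{low}
\liminf_{d\to\infty}\ n^{\frac{2\beta}{d+2\beta}}\rho_n(0)\ \ge\ e^{2\beta G(s)}\,\frac{\Var\Phi}{Q_0}.
\end{equation}
Fix $Q>Q_0$ and choose
\[
M=d\lceil n/N\rceil,\qquad c=\frac1{d\sqrt M},\qquad L=c^2Q\kappa^\beta .
\]
For each $d$ the functions $u\Phi(Z_j)$ range in a finite-dimensional space. By the Riemann--Lebesgue lemma we can therefore place the $z_j$ so far apart that
\[
\sob{F_\xi}^2\le\Bigl(1+\frac1d\Bigr)\frac1M\sum_j\sob{u\Phi(Z_j)}^2\qquad\text{for all }\xi .
\]
Let $h$ be a smooth density, supported away from the shells and so flat that $\sob h\le c$. Define
\[
f_\xi=cF_\xi+\Bigl(1-c\int F_\xi\Bigr)h .
\]
By Lemma 1, the i.i.d.\ variables $\kappa^{-\beta}\sob{u\Phi(Z_j)}^2$ are at most a constant times $\|u\Phi(Z_j)\|^2$, so their second moments are bounded. Moreover $M\ge d$ and $E\,c\int F_\xi\le E\Phi/d$. By the inequalities of Chebyshev and Markov, the event $\mathcal E=\{f_\xi\in\mathcal S_\beta(L)\}$ has probability tending to one.

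Let $\bar h=EF_\xi/\int EF_\xi$ and $h_*=(h+\bar h)/2$. Pointwise we have $EF_\xi^2=(EF_\xi)^2E\Phi^2/(E\Phi)^2$. Therefore
\[
E\,I_{\mathcal E}\int\frac{f_\xi^2}{h_*}\ \le\ 2+2\Bigl(c\int EF_\xi\Bigr)^2\frac{E\Phi^2}{(E\Phi)^2}\ \le\ 2+\frac{2E\Phi^2}{d^2},
\]
and the mutual information is $O(n)=o(MN)$. Since $f_\xi=cF_\xi$ on the shells, Lemma 2 yields $R_n(0)\ge c^2(\Var\Phi-o(1))$. Thus
\[
\rho_n(0)\ge\Bigl(\frac{\Var\Phi}Q-o(1)\Bigr)L^{\frac{2\beta}{d+2\beta}}
=\Bigl(\frac{\Var\Phi}Q-o(1)\Bigr)M^{-\frac{2\beta}{d+2\beta}} .
\]
By (\ref{N}) and $e^{G(s)}\le\nu$, we have $M^{1/(d+2\beta)}\le(1+o(1))\,n^{1/(d+2\beta)}e^{-G(s)}$. This proves (\ref{low}).

It remains to choose $s$ and $\Phi$. For $s=1$ the $Z_j$ are constant on the sphere, and $Q_0\le E\Phi^2$. With $\Phi(t)=t^{2m}$ and $m\to\infty$ we have $\Var\Phi/E\Phi^2\to1$. This gives the first bound in (ii).

For general $s$ take
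\[
\Phi(t)=A+t+A(t/A)^{2m},\qquad A^2=4em .
\]
This polynomial is nonnegative. Its covariance with $t$ is $1$, so $\Var\Phi\ge1$. Its last summand has root mean square at most $A(4m/A^2)^m=Ae^{-m}$, and $Z_1^{2m}$ has degree $2mk$ with $1+4mk/d\le2ms$. By Lemma 1,
\[
Q_0^{1/2}\le\bigl(A^2+s^{2\beta}\bigr)^{1/2}+(2ms)^\beta Ae^{-m}.
\]
Let $m=\lceil C_0(1+\beta)\log((2+\beta)s)\rceil$ with a sufficiently large absolute constant $C_0$. Then the last term is at most $s^{-\beta}$, and
\[
Q_0\le s^{2\beta}+A^2+2A+3\le s^{2\beta}+C(1+\beta)\log\bigl((2+\beta)s\bigr).
\]
The choice $s=w$ completes (ii). If $\nu=\infty$, let $s\to\infty$. By (\ref{G}) the resulting lower bound in (\ref{low}) tends to $(e/2)^{2\beta}$. Now (iii) follows from (\ref{Pn}) and $R_n(0)\le P_n$.
\end{pf}

The two bounds together give the exact risk.

\begin{claim}{Theorem 4}
Let $\beta>0$ and $d\to\infty$. Uniformly in $n\ge1$ and $L>0$,
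\[
\sup_{f_0}\frac{R_n(f_0)}{P_n}=\vartheta\bigl(n^{1/d}\bigr)^{2\beta}+o(1).
\]
For an arbitrary sequence $n=n_d$, we have $R_n(0)/P_n\to1$ if and only if $d=o(\log n)$. If $\log n=o(d)$, then $R_n(0)/P_n\to(2/e)^{2\beta}$.
\end{claim}

\begin{pf}{Proof}
The ratios do not depend on $L$, and $\vartheta$ is continuous on $[1,\infty]$. It therefore suffices to consider subsequences with $n^{1/d}\to\nu$. For $\nu=\infty$ use $R_n(f_0)\le P_n$ and Theorem 3(iii). For $\nu<\infty$, Theorems 2 and 3(i) give $\sup_{f_0}\rho_n(f_0)\to w^{-2\beta}$, while (\ref{Pn}) tends to $(e/2\nu)^{2\beta}$. The quotient is $\vartheta(\nu)^{2\beta}$. As it is smaller than $1$, the equivalence follows too. For $\nu=1$, Theorems 2 and 3(ii) give $\rho_n(0)\to1$.
\end{pf}

Theorem 3(ii) also shows that the frequency in Theorem 1 is optimal for $f_0=0$. If the conclusion of Theorem 1 held for some $a>w^2$, the proof of Theorem 2 would give $\limsup\rho_n(0)\le a^{-\beta}$ for every $\beta$. This contradicts Theorem 3(ii) for large $\beta$.

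Finally we determine what kernels can achieve. Let $R_n^{\rm ker}$ be the minimax risk on $\mathcal S_\beta(L)$ among the estimators $n^{-1}\sum_iK(\cdot-X_i)$ with arbitrary $K\in L_2(\R^d)$.

\begin{claim}{Theorem 5}
If $\nu<\infty$, then
\[
\kappa^\beta L^{-\frac d{d+2\beta}}R_n^{\rm ker}\longrightarrow\min\Bigl\{1,\frac e{2\nu}\Bigr\}^{2\beta}.
\]
\end{claim}

The proof is given in Section 3. For every $1<\nu<\infty$ this limit is strictly larger than $w^{-2\beta}$, so no kernel estimator is asymptotically minimax on $\mathcal S_\beta(L)$. To reach the normalized risk $s^{-2\beta}<1$, kernel estimators need $(es/2)^{d+o(d)}$ observations, while $e^{dG(s)+o(d)}$ suffice. By (\ref{G}) the ratio of these sample sizes is at least $\exp(d/(6s^2)-o(d))$.

\section{Remaining Proofs}

Theorem 1 requires three lemmas. In them, functions and sets depend on $d$, while the constants $a,b,t,\lambda,\varepsilon$ do not. We write $|\Omega|$ for Lebesgue measure, and $\mathcal B_a$ for the set of real functions $\phi=\Pi_a\phi$ with $\|\phi\|\le1$. The first lemma counts the band-limited functions that are visible on a given set.

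\begin{claim}{Lemma 3}
Fix $a,b,\varepsilon>0$. There are $\eta_d\to0$ such that the following holds for large $d$ and every measurable $\Omega$ with $|\Omega|\le b^d$.

(i) If $b\sqrt a\ge1$, the set $\{I_\Omega\phi\mid\phi\in\mathcal B_a\}$ contains an $\eta_d$-net $\mathcal N_a(\Omega)$ with
\[
\log\#\mathcal N_a(\Omega)\le\exp\bigl(d\,(G(b\sqrt a)+\varepsilon)\bigr).
\]

(ii) If $b\sqrt a<1$, then $\|I_\Omega\phi\|\le\eta_d$ for all $\phi\in\mathcal B_a$.
\end{claim}

\begin{pf}{Proof}
Fix $a_1>a'>a$ and $b_1>b$ so close to $a$ and $b$ that $s_1=b_1\sqrt{a_1}$ satisfies $G(s_1)<G(b\sqrt a)+\varepsilon$ in case (i), and $s_1<1$ in case (ii).

\emph{Dirichlet eigenvalues.} Let $D$ be a bounded open set with $|D|\le b_1^d$. Let $N_D$ be the number of its Dirichlet eigenvalues not exceeding $\Lambda=a_1\kappa$. Luttinger's inequality \cite{lut,bll} states that, for every $t>0$, the Dirichlet heat trace $\sum_je^{-t\lambda_j(D)}$ is at most that of a ball of the same volume. It is therefore at most that of the ball of radius $r_1=b_1r$.

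On this ball $H\ge H+\alpha^2(|x|^2-r_1^2)$ for every $\alpha>0$. The oscillator $H+\alpha^2|x|^2$ on $\R^d$ has heat trace $(2\sinh t\alpha)^{-d}$. By the min-max principle,
\[
N_D\le\exp\bigl(t\Lambda+t\alpha^2r_1^2\bigr)\,(2\sinh t\alpha)^{-d}.
\]
Take $\alpha=\sqrt\Lambda/r_1$ and $t=\theta/\alpha$. Since $2r_1\sqrt\Lambda\sim s_1d$ by (\ref{vol}), the bound becomes $\exp(d(\theta s_1-\log(2\sinh\theta)+o(1)))$. In case (i) choose $\coth\theta=s_1$, and in case (ii) choose $\theta$ large. For large $d$ we obtain
\begin{equation}\label{ND}
N_D\le e^{d(G(s_1)+o(1))}\ \text{ in case (i)},\qquad N_D=0\ \text{ in case (ii)}.
\end{equation}

\emph{A slowly varying cutoff.} Assume $|\Omega|>0$. Let $K$ be the probability density proportional to $\exp(-d^{9/8}|x|)$. Its coordinates have variance $(d+1)d^{-9/4}$, so $|1-\widehat K(\omega)|=O(d^{-1/4})$ for $|\omega|^2\le a\kappa$. The function $\mu=I_\Omega*K$ takes values in $(0,1]$, vanishes at infinity, has integral $|\Omega|$, and satisfies $|\nabla\log\mu|\le d^{9/8}$. Put
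\[
\chi=\min\bigl\{1,\ (2+d^{-3/4}\log\mu)_+\bigr\},\qquad D=\bigl\{\mu>\exp(-3d^{3/4})\bigr\}.
\]
Then $\chi$ has compact support in the bounded open set $D$, and $|D|\le b_1^d$ for large $d$. Moreover $|\nabla\chi|\le d^{3/8}$ and $\mu\le\chi^2+\exp(-d^{3/4})$. For $\phi=\Pi_a\phi$, Jensen's inequality gives $\|I_\Omega(K*\phi)\|^2\le\int\mu\phi^2$. Hence
\begin{equation}\label{cut1}
\|I_\Omega\phi\|\le\|\chi\phi\|+o(1)\|\phi\| .
\end{equation}

Next consider the bounded operator $V=H^{1/2}(1-\Pi_{a'})\chi\Pi_a$. Apply $H^{-1/2}(1-\Pi_{a'})$ to the identity
\[
H(\chi\phi)=\chi H\phi-\operatorname{div}(\phi\nabla\chi)-\nabla\chi\cdot\nabla\phi .
\]
The left side becomes $V\phi$, and the first term on the right becomes $H^{-1}VH\phi$. Therefore $\|V\|\le(a/a')\|V\|+2d^{3/8}$. Thus $\|V\|^2=o(\kappa)$, and
\begin{equation}\label{cut2}
\|\nabla(\chi\phi)\|^2\le a'\kappa\|\chi\phi\|^2+o(\kappa)\|\phi\|^2 .
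\end{equation}

\emph{Conclusion.} Fix $\eta\in(0,1)$. The operator $I_\Omega\Pi_a$ is Hilbert--Schmidt. Let $U$ be the span of its right singular vectors with singular values above $\eta$. For large $d$, uniformly in $\Omega$, (\ref{cut1}) and (\ref{cut2}) show that every $\phi\in U$ satisfies $\|\chi\phi\|\ge\eta\|\phi\|/2$ and $\|\nabla(\chi\phi)\|^2\le\Lambda\|\chi\phi\|^2$. By the min-max principle, $\dim U\le N_D$.

In case (ii) this means $\|I_\Omega\Pi_a\|\le\eta$. In case (i), an $\eta$-net of the unit ball of $U$ with at most $(3/\eta)^{N_D}$ points yields a $2\eta$-net of $I_\Omega\mathcal B_a$. By (\ref{ND}) it has the required size for large $d$. Letting $\eta$ tend to $0$ slowly proves the lemma.
\end{pf}

We may take each net to be the first suitable finite selection from a fixed countable dense subset of $\mathcal B_a$. All choices below are then measurable.

We say that a set $\Omega$ \emph{carries} a function $p\ge0$ if $\int_{\Omega^c}p\to0$. Let
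\[
\gamma_t(x)=(e/t)^{d/2}\exp(-\pi e|x|^2/t)
\]
be the normal density with coordinate variance $t/(2\pi e)$. By the law of large numbers, for every $\lambda>1$ it is carried by the centered ball of volume $(\lambda\sqrt t)^d$, and by the set where $(\lambda t)^{-d/2}\le\gamma_t\le(t/\lambda)^{-d/2}$. Suppose that
\begin{equation}\label{p}
\phi\in\mathcal B_a,\qquad\qquad 0\le p\le\phi^2\,I\{\phi^2>b^{-d}\},
\end{equation}
and put
\[
p_t=p*\gamma_t,\qquad q_t=\phi^2*\gamma_t,\qquad a_t=\frac a{1+at},\qquad b_t=b\sqrt{1+at},
\]
with $p_0=p$. The next lemma shows that $p_t$ lives on a volume of about $b_t^d$, and that its location is revealed by a function with band limit about $a_t$. The point is that $b_t\sqrt{a_t}$, which governs the cost in Lemma 3, does not depend on $t$.

\begin{claim}{Lemma 4}
Assume (\ref{p}), and fix $t>0$, $\lambda>1$ and a sequence $\eta_d\to0$.

(i) The set $\{q_t>(\lambda b_t)^{-d}\}$ carries $p_t$.

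(ii) There is $\psi\in\mathcal B_{\lambda^2a_t}$ with the following property. If $\Omega$ carries $p_t$ and $\|\psi'-I_\Omega\psi\|\le\eta_d$, then $\{\psi'^2>(\lambda^2b_t)^{-d}\}$ carries $p_t$.
\end{claim}

\begin{pf}{Proof}
We may assume $\phi\ne0$. With $\alpha=1/(1+at)$, make the volume preserving change of variables $x=\alpha z+y$, $x'=(1-\alpha)z-y$, and set
\[
\Psi(z,y)=\phi(x)\sqrt{\gamma_t(x')} .
\]
Since $z=x+x'$, we have $\int\Psi(z,y)^2dy=q_t(z)$.

Let $\omega$ and $\omega'$ be the frequencies dual to $x$ and $x'$. The spectral measure of $\Psi$ is a product measure of mass at most one. Under it $|\omega|^2\le a\kappa$, and $\omega'$ is centered normal with coordinate variance $\kappa/(td)$. Hence $|\omega'|^2/\kappa\to1/t$ and $\omega\cdot\omega'/\kappa\to0$ in measure. The frequencies dual to $z$ and $y$ are $\alpha\omega+(1-\alpha)\omega'$ and $\omega-\omega'$, and $\alpha^2a+(1-\alpha)^2/t=a_t$. Marking the variable in which a projection acts, we get
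\begin{equation}\label{band}
\varepsilon_d:=\bigl\|(1-\Pi^{(z)}_{\lambda^2a_t})\Psi\bigr\|\to0,\qquad\qquad
\bigl\|(1-\Pi^{(y)}_{\sqrt\lambda\,(a+1/t)})\Psi\bigr\|\to0 .
\end{equation}

(i) Let $c=(\lambda(a+1/t))^{-1/2}$. For each $z$, the set $A_z=\{y\mid\Psi(z,y)^2>c^{-d}q_t(z)\}$ has volume at most $c^d$. Apply Lemma 3(ii) in the variable $y$ and integrate over $z$. With the second part of (\ref{band}) this gives $\int\int_{A_z}\Psi^2\,dy\,dz\to0$. Consequently, outside a set of pairs $(x,x')$ whose $p\otimes\gamma_t$-measure tends to $0$,
\[
q_t(x+x')\ge c^d\phi(x)^2\gamma_t(x')>c^d\,b^{-d}(\lambda t)^{-d/2}=(\lambda b_t)^{-d}.
\]

(ii) Let $\mathcal W$ be a Gaussian white noise in the variable $y$. Put
\[
\psi_*(z)=\frac12\int\Psi(z,y)\,\mathcal W(dy),\qquad\psi=\Pi_{\lambda^2a_t}\psi_*,\qquad\delta=(\varepsilon_d+\eta_d+1/d)^{1/2}.
\]
Then $\psi_*(z)$ is centered normal with variance $q_t(z)/4$, and
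\[
E\|\psi_*\|^2\le\frac14,\qquad E\|\psi_*-\psi\|^2=\frac{\varepsilon_d^2}4,\qquad
E\int q_t\,I\{|\psi_*|<2\delta\sqrt{q_t}\}\le4\delta .
\]
By Markov's inequality there is a realization for which none of the three quantities exceeds four times its bound. Fix it. Then $\psi\in\mathcal B_{\lambda^2a_t}$.

The subset of $\Omega$ where $|\psi'-\psi_*|>\delta\sqrt{q_t}$ has $q_t$-mass at most $(\varepsilon_d+\eta_d)^2/\delta^2\to0$. As $p_t\le q_t$, the set $\{\psi'^2\ge\delta^2q_t\}$ carries $p_t$. The claim follows from (i), because $\delta^2\ge1/d>\lambda^{-d}$ for large $d$.
\end{pf}

We can now dispense with the knowledge of $\Omega$ in Lemma 3, at no cost in the exponent.

\begin{claim}{Lemma 5}
Fix $a,b,\varepsilon>0$ with $s=b\sqrt a\ge1$, and let $N=e^{d(G(s)+\varepsilon)}$. Let $Y_1,\dots,Y_m$ be i.i.d.\ with density $h$, where $\log m=O(d)$. From these points alone one can construct a finite subset $\mathcal T$ of the unit ball of $L_2$, with $\log\#\mathcal T\le N$ for large $d$, that has the following property. If $\phi$ and $p$ satisfy (\ref{p}) and $Np\le mh$, then there are a random $\psi\in\mathcal T$ and a random set $\Omega$ with
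\[
\|\psi-I_\Omega\phi\|+\int_{\Omega^c}p\longrightarrow0\qquad\text{in probability.}
\]
\end{claim}

\begin{pf}{Proof}
Choose $\lambda>1$ with $G(\lambda^{10}s)<G(s)+\varepsilon/2$. Since $G\ge\log$, this implies $(\lambda^{10}s)^d\le Ne^{-\varepsilon d/2}$. Choose $T$ so large that $s\sqrt T\le b_T\le\lambda s\sqrt T$. Then choose $J$ so large that the times $t_j=jT/J$ satisfy $b_{t_j}\le\lambda b_{t_{j-1}}$ for $1\le j\le J$. None of these constants depends on $d$.

\emph{Construction.} Let $B$ be the centered ball of volume $(\lambda\sqrt T)^d$. Select at most $(\lambda^6s)^d$ of the points $Y_i$, and let $\Omega_J$ be the union of the corresponding balls $Y_i+B$. For $j=J,\dots,1$ define successively
\begin{gather*}
\Omega_j'=\bigl\{I_{\Omega_j}*\gamma_{T/J}>1/2\bigr\},\qquad
\psi_{j-1}\in\mathcal N_{\lambda^2a_{t_{j-1}}}(\Omega_j'),\\
\Omega_{j-1}=\bigl\{\psi_{j-1}^2>(\lambda^2b_{t_{j-1}})^{-d}\bigr\}.
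\end{gather*}
Let $\mathcal T$ consist of all functions $\psi_0$ that arise from some selection of points and some choice of net elements.

For every $j$ we have $|\Omega_j|\le(\lambda^7b_{t_j})^d$. For $j=J$ this follows by adding up the volumes of the balls, and for $j<J$ from $\|\psi_j\|\le1$. Hence $|\Omega_j'|\le2|\Omega_j|\le(\lambda^9b_{t_{j-1}})^d$. Since $\lambda^9b_t\cdot\lambda\sqrt{a_t}=\lambda^{10}s$ for all $t$, Lemma 3 provides nets of log-cardinality at most $Ne^{-\varepsilon d/2}$, with a common accuracy $\eta_d\to0$. Thus, for large $d$,
\[
\log\#\mathcal T\le(\lambda^6s)^d\log(m+1)+JNe^{-\varepsilon d/2}\le N .
\]

\emph{A good selection of points.} Let $\gamma'$ be the restriction of $\gamma_T$ to $B\cap\{\gamma_T\le\lambda^dT^{-d/2}\}$, and let $p'=p*\gamma'\le p_T$. Then $\int(p_T-p')\to0$, and
\[
p'(z)\le\lambda^dT^{-d/2}\int_{z+B}p .
\]
By Lemma 4(i), a set of volume at most $(\lambda b_T)^d$ carries $p_T$. The part of it where $p'\le(\lambda^2b_T)^{-d}$ has $p'$-mass at most $\lambda^{-d}$. It follows that
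\[
A=\Bigl\{z\ \Big|\ \int_{z+B}p\ge(\lambda^4s)^{-d}\Bigr\}
\]
carries $p_T$.

To see that a good selection exists, select each $Y_i$ independently with probability $(\lambda^5s)^dp(Y_i)/(mh(Y_i))\le1$. The expected number of selected points is at most $(\lambda^5s)^d$, so the selection is admissible with probability at least $1-\lambda^{-d}$. For $z\in A$, the probability that $z+B$ contains no selected point is at most $\exp(-\lambda^d)$. By Fubini's theorem, $E\int_{\Omega_J^c}p_T\to0$. So with probability tending to one there is an admissible selection for which $\int_{\Omega_J^c}p_T$ is below a deterministic null sequence. The rest of the proof is deterministic.

\emph{A good choice of net elements.} Suppose that $\Omega_j$ carries $p_{t_j}$. Then $\Omega_j'$ carries $p_{t_{j-1}}$, because
\[
\int_{\Omega_j^c}p_{t_j}=\int p_{t_{j-1}}\bigl(1-I_{\Omega_j}*\gamma_{T/J}\bigr)\ge\frac12\int_{(\Omega_j')^c}p_{t_{j-1}} .
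\]
If $j>1$, take $\psi$ from Lemma 4(ii) at time $t_{j-1}$, and choose $\psi_{j-1}$ within $\eta_d$ of $I_{\Omega_j'}\psi$. Then $\Omega_{j-1}$ carries $p_{t_{j-1}}$, and we continue. At $j=1$ we have found that $\Omega=\Omega_1'$ carries $p$. As $\phi\in\mathcal B_{\lambda^2a}$, we can choose $\psi_0$ within $\eta_d$ of $I_\Omega\phi$.
\end{pf}

\begin{pf}{Proof of Theorem 1}
It suffices to prove the bound along arbitrary sequences of $f_0$, $f$ and $\sigma$. Let $g=f-f_0$, so that $\int|g|\le2$.

\emph{Signed observations.} If $f_0=0$, put $(Y_i,S_i)=(X_i,1)$. Otherwise toss a fair coin for each $i$, and let $(Y_i,S_i)$ be either $(X_i,2)$ or $(X_i',-2)$, where $X_i'$ is simulated from $f_0$. In both cases the pairs are i.i.d., $E\,S_i\tau(Y_i)=\langle g,\tau\rangle$ for $\tau\in L_2$, and the density $h$ of $Y_i$ satisfies $|g|\le2h$. The randomization can be removed at the end by averaging over it, which does not increase the risk. Let $m=\lfloor n/2\rfloor$.

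\emph{The sieve for $\|g\|\le1$.} If $\nu>1$, we may assume $a\ge1$, and we fix $\varepsilon>0$ with $G(e^\varepsilon\sqrt a)+\varepsilon<\log\nu$. If $\nu=1$, we fix $\varepsilon>0$ with $e^\varepsilon\sqrt a<1$. For $l\ge0$ put
\[
b^{(l)}=e^{(1-l)\varepsilon},\qquad M_l=\bigl(b^{(l)}\bigr)^{-d/2}=e^{(l-1)\varepsilon d/2}.
\]
Let $l_*$ be the first $l$ with $b^{(l)}\sqrt a<1$. It does not depend on $d$. We cut functions into horizontal layers by means of the $1$-Lipschitz maps
\[
c_l(t)=\operatorname{sign}(t)\,\min\bigl\{(|t|-M_l)_+,\ M_{l+1}-M_l\bigr\}.
\]
For $l<l_*$, let $\mathcal T_l$ and $N_l$ be the set and the number provided by Lemma 5 for $a$, $b^{(l)}$, $\varepsilon$ and $Y_1,\dots,Y_m$. The sieve is
\[
\mathcal F=\Bigl\{\sum_{l<l_*}c_l(\psi_l)\ \Big|\ \psi_l\in\mathcal T_l\Bigr\}.
\]
For $\nu=1$ we have $l_*=0$ and $\mathcal F=\{0\}$. In that case no data are used, and only the approximation step below is needed.

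\emph{Stochastic error.} Since $G-\log$ is increasing, $N_l\le e^{-l\varepsilon d}N_0$. So there is $c>0$ such that, for large $d$,
\begin{equation}\label{cost}
M_{l+1}^2N_l\le N_0\le e^{-2cd}\,m\qquad(l<l_*).
\end{equation}
Let
\[
\mathcal D=\max_{\tau\in\mathcal F}\Bigl|\frac1m\sum_{i=m+1}^{2m}S_i\tau(Y_i)-\langle g,\tau\rangle\Bigr| .
\]
Condition on the first $m$ pairs, and apply Hoeffding's inequality and a union bound to each layer separately. As $|c_l|\le M_{l+1}$, (\ref{cost}) gives
\begin{equation}\label{dev}
E\mathcal D\le\text{const}\sum_{l<l_*}M_{l+1}\sqrt{N_l/m}=O(e^{-cd}).
\end{equation}
This estimate does not use the assumption $\|g\|\le1$.

\emph{Approximation error.} Let $\phi=\Pi_ag\in\mathcal B_a$ and $p^{(l)}=\min\{|g|,|c_l(\phi)|\}^2$. Then (\ref{p}) holds with $b^{(l)}$. Also $p^{(l)}\le2M_{l+1}h$ and $M_{l+1}\ge1$, so $N_lp^{(l)}\le mh$ by (\ref{cost}). Take $\psi_l\in\mathcal T_l$ and $\Omega^{(l)}$ from Lemma 5, and put
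\[
\tau=\sum_{l<l_*}c_l(\psi_l)\in\mathcal F,\qquad\qquad\tau_*=\sum_{l<l_*}I_{\Omega^{(l)}}\,c_l(\phi).
\]
Then $\|\tau-\tau_*\|\to0$ in probability. Since $|\tau_*|\le|\phi|$,
\[
\|g-\tau_*\|^2\le\|g-\phi\|^2+2\langle g,\phi-\tau_*\rangle .
\]
The difference $\phi-\tau_*$ consists of the part of $\phi$ below the height $M_0$, the layers $c_l(\phi)$ outside $\Omega^{(l)}$, and the part above $M_{l_*}$. Writing $|g\,c_l(\phi)|=\sqrt{p^{(l)}}\max\{|g|,|c_l(\phi)|\}$ and using the Cauchy--Schwarz inequality, we find
\[
|\langle g,\phi-\tau_*\rangle|\le2M_0+\sum_{l<l_*}\Bigl(2\int_{(\Omega^{(l)})^c}p^{(l)}\Bigr)^{1/2}+\bigl\|\phi\,I\{|\phi|>M_{l_*}\}\bigr\| .
\]
The first term tends to $0$, and the second does so in probability. The third tends to $0$ by Lemma 3(ii), since $|\{|\phi|>M_{l_*}\}|\le(b^{(l_*)})^d$. All elements of $\mathcal F$ have norm at most $l_*$, so we may pass to expectations:
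\begin{equation}\label{app}
E\min_{\tau\in\mathcal F}\|\tau-g\|^2\le\|(1-\Pi_a)g\|^2+o(1).
\end{equation}

\emph{The estimator.} Carry out the construction with some $a'\in(a,w^2)$ in place of $a$. Do so for each of the dilated samples $\sigma_j^{2/d}Y_i$, where $\sigma_j=2^j$ and $|j|\le\sqrt d+1$. This dilation divides $L_2$-norms by $\sigma_j$. Transform the sieves back, and let $\mathcal F_*$ be their union. Let $\widetilde\tau$ minimize
\[
\|\tau\|^2-\frac2m\sum_{i=m+1}^{2m}S_i\tau(Y_i)
\]
over $\mathcal F_*$, and put $\widetilde f_n=f_0+\widetilde\tau$. If $\mathcal D_*$ is the analogue of $\mathcal D$ for $\mathcal F_*$, then
\[
\|\widetilde f_n-f\|^2\le\min_{\tau\in\mathcal F_*}\|\tau-g\|^2+4\mathcal D_* .
\]
By (\ref{dev}), $E\mathcal D_*\le O(e^{-cd})\sum_j\sigma_j^2=o(\sigma^2)$. Finally apply (\ref{app}) at a scale with $\sigma\le\sigma_j\le2\sigma$. In the original coordinates its band limit is $a'\sigma_j^{4/d}$, which exceeds $a$ for large $d$. Hence the expected minimum is at most $\|(1-\Pi_a)g\|^2+o(\sigma^2)$.
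\end{pf}

\begin{pf}{Proof of Lemma 1}
Let $Y$ be a spherical harmonic of degree $k$, and put $\varrho=|x|$ and $\Lambda_k=\kappa(1+2k/d)^2$. On functions of the form $\varrho^{-(d-1)/2}\varphi(\varrho)Y$, the operator $H/\Lambda_k$ acts on $\varphi$ as
\[
-\frac1{\Lambda_k}\,\frac{d^2}{d\varrho^2}+\frac{(k+d/2-1)^2-1/4}{\Lambda_k\,\varrho^2}.
\]
By (\ref{vol}), the second coefficient tends to $1$ on $[r-1,r]$, and each of its derivatives tends to $0$, uniformly in $k$. Also $\Lambda_k\ge\kappa\to\infty$. Since $\zeta$ is fixed, for every fixed integer $j\ge1$ we get
\[
\|H^j(uY)-\Lambda_k^j\,uY\|=o(\Lambda_k^j)\,\|uY\|,
\]
uniformly in $k$. The case $j=1$, $k=0$ is the first assertion. For $2j\ge\beta$, H\"older's inequality gives $\sob{uY}\le\|H^j(uY)\|^{\beta/2j}\|uY\|^{1-\beta/2j}$, which is the second assertion for harmonics.

The Sobolev inner product is rotation invariant, and harmonics of different degrees belong to inequivalent irreducible representations of the rotation group. This gives the orthogonality. A polynomial of degree at most $k$ is a sum of harmonics of degrees at most $k$, so the second assertion holds in general.
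\end{pf}

\begin{pf}{Proof of Lemma 2}
The quantity $\|F_\xi\|^2$ is the average of $\Phi(Z_j)^2$ over $j$ and the sphere. Hence $E\|F_\xi\|^4\le E\Phi^4$, and likewise $E\|F_\xi-EF_\xi\|^2=\Var\Phi$.

Suppose for a moment that $\Phi$ is replaced by a function with Lipschitz constant $\ell$. Then $\xi\mapsto F_\xi$ has Lipschitz constant $\ell/\sqrt{MN}$. Talagrand's inequality \cite{tal} states that the squared quadratic Wasserstein distance from any law to the standard normal law is at most twice its Kullback--Leibler divergence from that law. Apply this to the posterior of $\xi$, whose expected divergence is the mutual information $\mathcal I$. We obtain
\[
E\|E(F_\xi|X)-EF_\xi\|^2\le\frac{2\ell^2\,\mathcal I}{MN}\longrightarrow0 .
\]
Replacing $\Phi$ by $\Phi_1$ changes $F_\xi$ by $E(\Phi-\Phi_1)^2$ in mean square. Lipschitz functions are dense in the Gaussian $L_2$-space, so the left side also tends to $0$ for our polynomial. Thus every estimator of $F_\xi$ has Bayes risk at least $\Var\Phi-o(1)$.

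Given $\widetilde F$, let $\widetilde F_A$ be its projection onto the $L_2$-ball of radius $A$. On $\mathcal E\cap\{\|F_\xi\|\le A\}$ the projection does not increase the loss. The complement of this event contributes at most
\[
4E\|F_\xi\|^2I\{\|F_\xi\|>A\}+4A^2P(\mathcal E^c)\le4A^{-2}E\Phi^4+o(1)
\]
to the Bayes risk of $\widetilde F_A$. Let $d\to\infty$ and then $A\to\infty$.
\end{pf}

\begin{pf}{Proof of Theorem 5}
Pinsker's kernel gives the upper bound $(e/2\nu)^{2\beta}$, by (\ref{Pn}). The kernel $K=0$ gives the upper bound $1$. Indeed its risk does not depend on $n$, and it is the estimator used in Theorems 1 and 2 for $\nu=1$.

For the lower bound take $L=\kappa^\beta$, so that the normalizing factor tends to $1$. Consider any sequence of kernels $K$ with bounded maximal risk. The risk at $f$ is
\[
\|f-K*f\|^2+\frac1n\bigl(\|K\|^2-\|K*f\|^2\bigr).
\]
For fixed $d$, spreading out a smooth, compactly supported density $h$ makes $\sob h$, $\|h\|$ and $\|K*h\|$ arbitrarily small. Hence $\|K\|^2=O(n)$.

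Fix $s>\max\{1,2\nu/e\}$ and $\varepsilon>0$. Let $u_t=t^{d/2}u(t\,\cdot)$, where $\log t$ is uniform on $[\log s+\varepsilon,\log s+2\varepsilon]$. By Lemma 1, $\|(1-\Pi_{s^2})u_t\|\to1$ uniformly in $t$. The spectral measure of $u_t$, averaged over $t$, is rotation invariant, and under it $\log|\omega|$ has a density bounded by $1/\varepsilon$. Its Lebesgue density is therefore at most $(\varepsilon dv_d|\omega|^d)^{-1}$. By (\ref{vol}),
\[
E_t\|(1-\Pi_{s^2})(K*u_t)\|^2\le\frac{(2\pi)^d\|K\|^2}{\varepsilon d\,v_d\,(s^2\kappa)^{d/2}}
=O(n)\Bigl(\frac{es}2+o(1)\Bigr)^{-d}\longrightarrow0 .
\]
So there is a value of $t$ with $\|u_t-K*u_t\|\ge1-o(1)$.

Put $c=(se^{3\varepsilon})^{-\beta}$ and $f=cu_t+(1-c\int u_t)h$, with $h$ sufficiently spread out. Since $\int u_t\le s^{-d/2}\to0$, this is a density for large $d$. By Lemma 1 it lies in $\mathcal S_\beta(L)$. Its squared bias is at least $c^2-o(1)$. Letting $\varepsilon\downarrow0$ and $s\downarrow\max\{1,2\nu/e\}$ completes the proof.
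\end{pf}

\end{document}
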